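# The Identifying Power of No Coordination in Large Gravity Models of Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theory for a single strategic network often assumes that "isolated societies" of nodes select their equilibria without coordinating. We ask whether this assumption has identifying power, and find that it can replace data on unobserved heterogeneity. The setting is a logit gravity model with i.i.d. node types and an observed, exogenous pair-level shifter. We assume that (1) the distance elasticity exceeds five times the dimension of the space of positions; (2) externalities are bounded, depend only on a pair's components, and reach distant pairs only through common friends; and (3) positions are "diverse" and occupy every scale of distance. Under no coordination, one network then identifies the average joint distribution of local network data and a kernel of the unobserved types. When the shifter matters, this kernel determines additive random effects up to location. The information comes from distant pairs that are *not* linked, so identification is at infinity. In contrast, under strategic complementarity, no coordination places no restriction on connected subnetwork moments. We give a model whose parameter is point identified under no coordination, although these moments can leave an interval of values.

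**JEL Codes:** C14, C31, C57, D85

**Keywords:** network formation, multiple equilibria, isolated societies, exclusion restrictions, unobserved heterogeneity

## 1 Introduction

We study what a restriction on equilibrium selection reveals about a network-formation model. An undirected network $G$ on $\mathcal N_n=\{1,\dots,n\}$ is an *equilibrium* if, for every pair of nodes,

$$G_{ij}=1\quad\text{if and only if}\quad V_{ij}(G,W)\geqslant 0, \tag{1}$$

where $W$ collects the attributes of nodes and pairs. There are usually many equilibria. Leung (2015) partitions the nodes into *isolated societies*, latent groups that no equilibrium connects. His *no coordination* assumption requires each society to select its subnetwork using only its own attributes and an independent signal. Together with homophily and a diversity condition on positions, this yields a law of large numbers and a central limit theorem.

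The assumption is introduced to control sampling error, and Leung's moment inequalities do not use it. It is natural to ask whether it also changes what is identified. One might expect not, since making societies independent need not change the distribution of any one of them. Theorem 2 confirms this for connected subnetwork moments under strategic complementarity.

However, societies are endogenous. That two nodes belong to different societies is evidence about their unobserved types, and the strength of the evidence varies with the observed attributes of the pair. No coordination says that neither society uses those attributes to select an equilibrium. It is therefore an exclusion restriction.

Our main result shows that this restriction can be very informative. In the gravity models of Section 2, where externalities reach distant pairs only through common friends, the econometrician can identify as much as if she also observed a kernel $K(X_i,X_j)$ of the unobserved types (Theorem 1 and Corollary 1). With additive random effects and a relevant shifter, this amounts to observing the random effects up to location. The type distribution, the externalities and the selection mechanism are unknown, and expected degrees are bounded.

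The gain can be the difference between set and point identification. Theorem 3 gives a model with a parameter that is consistently estimable under every mechanism satisfying no coordination. If coordination is allowed, an interval of values can generate exactly the same distribution of data. The same interval lies in Leung's identified set $\Theta_I$, so that set does not exhaust the content of his assumptions.

The main obstacle is that societies are not observed. Two unconnected nodes may share a society because some other equilibrium connects them, and then the exclusion restriction fails. We construct a contrast among four distant pairs for which this failure is of smaller order than the signal.

**Related literature.** Leung (2019) and Leung and Moon (2026) use restrictions similar to no coordination to obtain weak dependence. Epstein et al. (2016) provide confidence regions when selection may be dependent across markets. The bounds of de Paula et al. (2018) and Sheng (2020) leave selection unrestricted, as does the single-network inference of Gao and Li (2026). Gao et al. (2026) allow additive fixed effects alongside externalities and obtain bounds by differencing the effects out. We instead recover how unobserved types, which need not be additive, are distributed jointly with the equilibrium network. To our knowledge, the identifying content of no coordination has not been studied.

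Graham (2017), Auerbach (2022) and Zeleneev (2026) learn about node types from links in models with growing degrees and no externalities. Our kernel induces the codegree distance that Auerbach adapts from Lovász and Szegedy (2010). Our contribution is to recover its joint distribution with the network when expected degrees are bounded and equilibria are multiple. We also borrow from Imbens and Rubin (1997) and Abadie (2003) the idea that an instrument identifies the untreated outcomes of compliers, and from Bickel et al. (2011) the use of cycles to measure a latent kernel.

Section 2 states the model and the main result. Section 3 compares identified sets, and Section 4 concludes. Proofs are in the appendices.

**Notation.** We identify a network with its set of links. Node $i$ has a non-random position $\rho_i\in\mathbb R^d$. The supremum-norm distance between $\rho_i$ and $\rho_j$ is $\delta_{ij}$, which we also call the *length* of the pair. Let $\mathcal B_i(r)=\{j\in\mathcal N_n:\delta_{ij}<r\}$. The logistic distribution function is $\Lambda$.

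## 2 Recovering Unobserved Types

Node $i$ has a type $X_i\in\mathbb R^{d_x}$, and each unordered pair has attributes $(z_{ij},\varepsilon_{ij})$. For $A\subseteq\mathcal N_n$, let $W_A$ collect the types of nodes in $A$ and the attributes of pairs with both nodes in $A$. The econometrician observes the positions, $G$, the shifters $z_{ij}$, and a possibly empty subvector of each $X_i$.

**Assumption 1** (Distribution). *The types are i.i.d. The shifters are i.i.d. Bernoulli$(\pi)$ with $\pi\in(0,1)$. The shocks $\varepsilon_{ij}$ are i.i.d. standard logistic. The three arrays are independent.*

### 2.1 Latent Index

The index is

$$V_{ij}(G,W)=U_{ij}+\mathcal E_{ij}(G,W),\qquad U_{ij}=h_{ij}-\kappa\log\delta_{ij}+\varepsilon_{ij},$$

where $h_{ij}=h(X_i,X_j,z_{ij})$ and $h$ is symmetric in the types. Both $h$ and the externality $\mathcal E_{ij}=\mathcal E_{ji}$ are unknown.

**Assumption 2** (Specification). *There are constants $M$ and $r_0$ such that the following hold.*

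*(a) $\kappa>5d$, $|h_{ij}|\leqslant M$, and $|h_{ij}+\mathcal E_{ij}|\leqslant M$.*

*(b) $\mathcal E_{ij}(G,W)$ depends only on the links and attributes within the union of the components of $i$ and $j$.*

*(c) $\mathcal E_{ij}(G,W)=0$ if $\delta_{ij}>r_0$ and $i$ and $j$ have no common friend in $G$.*

The bound $\kappa>5d$ is Leung's tail condition for this index, and part (b) is his component externalities assumption. Part (c) is additional. It allows transitivity at all distances and any bounded component externality between nearby nodes. It excludes popularity effects between distant strangers. The externalities need not be small.

**Example 1.** Let $X_i=(\alpha_i,\xi_i)$ be bounded and unobserved, and let

$$V_{ij}=\alpha_i+\alpha_j-\|\xi_i-\xi_j\|+\beta z_{ij}-\kappa\log\delta_{ij}+\theta\,\mathbf 1\{\exists\,k:G_{ik}=G_{jk}=1\}+\varepsilon_{ij}.$$

This model has degree heterogeneity, latent homophily and transitivity. The shifter might record a randomly assigned opportunity to meet.

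### 2.2 Diversity

A *chain* is any finite sequence of nodes, linked or not. Its *steps* are its consecutive pairs.

**Assumption 3** (Positions).

*(a) $\delta_{ij}\geqslant1$ for $i\neq j$.*

*(b) There is a nondecreasing function $\gamma$ with $\gamma(r)^{d-\kappa}=O(r^{-4d})$ such that, for $i\neq j$, every chain from $i$ to $j$ has a step of length at least $\gamma(\delta_{ij})$.*

*(c) There is a constant $c_0$ such that, for each sufficiently large $r$, all but $o(n)$ nodes $i\in\mathcal N_n$ have **anchors at scale $r$**. These are nodes $j_1,j_2,j_3\in\mathcal N_n$ such that all six distances among $i,j_1,j_2,j_3$ lie in $[r,c_0r]$.*

For nondecreasing $\gamma$, part (b) follows from Leung's diversity assumption with tails of order $r^{-\kappa}$. Part (c) ensures that distant nodes are available for comparison.

**Example 2.** Write $i-1=\sum_k b_k2^k$ in binary, and place node $i$ at $\sum_k b_k4^k$ on the first coordinate axis. If the highest digit in which two nodes differ is $k$, their distance lies in $[\tfrac23 4^k,\tfrac43 4^k]$. Any chain between them must change a digit of index at least $k$, so (b) holds with $\gamma(r)=r/2$. Altering digits $k$ and $k+1$ provides anchors for all but at most $2^{k+2}$ nodes.

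### 2.3 Selection Mechanism

Let $\mathcal G_A$ be the set of networks on $A$ that satisfy (1) for all pairs in $A$ when no other links are present. By Assumption 2(b), it depends on $W$ only through $W_A$. The *isolated societies* are the components of the union of all networks in $\mathcal G_{\mathcal N_n}$.

**Assumption 4** (No Coordination). *For each $n$, there are functions $\lambda_S$ and signals $\nu_S$, $S\subseteq\mathcal N_n$, independent of each other and of $W$, such that almost surely $G\in\mathcal G_{\mathcal N_n}$ and $G_S=\lambda_S(W_S,\nu_S)$ for every isolated society $S$.*

This is Leung's Assumption 7. The functions $\lambda_S$ are arbitrary and may depend on node labels and on $n$.

### 2.4 Main Results

Define

$$k(x,x')=e^{h(x,x',1)}-e^{h(x,x',0)},\qquad K(x,x')=\mathbf E\big[k(x,X_1)k(X_1,X_2)k(X_2,X_3)k(X_3,x')\big].$$

If $h_{ij}=\alpha_i+\alpha_j+\beta z_{ij}$ with $\beta\ne0$, then

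$$K(X_i,X_j)=(e^\beta-1)^4\,\big(\mathbf E[e^{2\alpha_1}]\big)^3\,e^{\alpha_i+\alpha_j}, \tag{2}$$

so $K(X_i,X_i)$ determines $\alpha_i$ up to a common constant.

In general, let $\mathsf T$ be the integral operator with kernel $k$ on the $L^2$ space of the type distribution, and let $k_x=k(x,\cdot)$. Then

$$K(x,x)-2K(x,x')+K(x',x')=\|\mathsf T(k_x-k_{x'})\|_2^2,$$

which is the squared codegree distance of $k$. Testing against a countable dense subset of the null space of $\mathsf T$ shows that almost every $k_x$ is orthogonal to that space. So, outside a null set of types, the distance vanishes exactly when $k_x=k_{x'}$. When $z$ enters $h$ as $\beta z$ with $\beta\ne0$, the kernel $K$ therefore separates types that have different baseline linking behavior.

A *local statistic of radius $L$* is a uniformly bounded array $\{\phi_i;\,i\in\mathcal N_n,\,n\in\mathbb N\}$ in which $\phi_i$ is a function of $W_{\mathcal B_i(L)}$ and of the links with an endpoint in $\mathcal B_i(L)$. It is *observable* if it uses only observed attributes. Unlike Leung's node statistics, it may involve nodes outside the component of $i$. Let $K_i$ be the matrix $(K(X_y,X_{y'});\,y,y'\in\mathcal B_i(L))$, padded with zeros to a size that depends only on $L$ and $d$.

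A *structure* specifies the distribution of attributes, the index and the selection mechanisms. Positions are held fixed.

**Theorem 1.** *Fix $\kappa,\pi,M,r_0$. Let $\phi$ be an observable local statistic of radius $L$, and let $g$ be a continuous function. There is an estimator $\hat m_n$, computed from the observed data on one network, such that*

$$\mathbf E\bigg[\Big(\hat m_n-\frac1n\sum_{i=1}^n\mathbf E[\phi_i\,g(K_i)]\Big)^2\bigg]\to0$$

*uniformly over structures satisfying Assumptions 1–4 with these constants.*

Call two structures *observationally equivalent* if their values of $\frac1n\sum_i\mathbf E[\phi_i]$ differ by $o(1)$ for every observable local statistic. Call them *oracle equivalent* if the same holds for $\frac1n\sum_i\mathbf E[\phi_i\,g(K_i)]$, for every such statistic and every continuous $g$.

**Corollary 1.** *Two structures satisfying Assumptions 1–4 are observationally equivalent if and only if they are oracle equivalent. Hence, within this class, observing all the values $K(X_i,X_j)$ would not shrink the identified set of any parameter.*

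The corollary does not require the constants to be known. It concerns distributions, and does not say that any individual's type can be estimated.

The intuition is as follows. Let $F$ be a local statistic, $y$ a nearby node and $j$ a distant one. Switching $z_{yj}$ from zero to one raises the probability of the link $yj$ by about $\delta_{yj}^{-\kappa}k(X_y,X_j)$. If $y$ and $j$ remain in different societies, the switch has no effect on $F$. The mean of $F(1-G_{yj})$ should thus fall by about $\delta_{yj}^{-\kappa}\mathbf E[Fk(X_y,X_j)]$, which is a joint moment of $F$ and an unobserved type.

To obtain $K(X_y,X_{y'})$ we apply this contrast to four pairs at once. Given anchors of $i$ at scale $r$, define the *probes*

$$\mathcal P=\{yj_1,\ j_1j_2,\ j_2j_3,\ j_3y'\}.$$

Since $\kappa>5d$, we can fix $\sigma\in(0,1)$ such that

$$5\big[(1-\sigma)(\kappa-d)-\sigma/2\big]>4\kappa. \tag{3}$$

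Call a pair *long* if its length is at least $\ell=r^{1-\sigma}$, and *short* otherwise. Let $H=\bigcup_{s=1}^3\mathcal B_{j_s}(r/4)$, and let $N$ indicate that no long link of $G$ has an endpoint in $H$. Our observable weight is

$$T_r(y,y')=N\prod_{e\in\mathcal P}\delta_e^{\kappa}\,w(z_e),\qquad w(z)=\frac z\pi-\frac{1-z}{1-\pi}. \tag{4}$$

Lemma B.1 shows that $\mathbf E[F\,T_r(y,y')]$ approximates $\mathbf E[F\,K(X_y,X_{y'})]$. Before rescaling, the signal is of order $r^{-4\kappa}$. The exclusion restriction can fail through triangles that form only in unobserved equilibria. Because the probes form a cycle of length four, such failures contribute, up to an exponentially unlikely event, only when five long pairs have large shocks. By (3), this has probability $o(r^{-4\kappa})$.

**Remark 1.** The weight (4) is of order $r^{4\kappa}$, so the estimator is very noisy. We claim no convergence rate and do not propose it for practical use.

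## 3 Identified Sets

### 3.1 Connected Subnetworks

A *node statistic* is a function of the links and attributes within a node's component. Leung's identified set $\Theta_I$ consists of the parameters for which some mechanism satisfying no coordination matches the limiting frequencies of connected subnetworks, weighted by observed attributes of their members. These frequencies are averages of node statistics.

**Theorem 2.** *Suppose Assumption 2(b) holds and each $V_{ij}$ is nondecreasing in $G$. For any equilibrium selection mechanism, there is one satisfying Assumption 4 under which each node statistic has the same marginal distribution. If these conditions hold at every parameter value, then $\Theta_I$ is unchanged when no coordination is removed from its definition.*

In such models, the information in Theorem 1 that is due to no coordination must come from statistics that span several components.

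### 3.2 From an Interval to a Point

Take the positions of Example 2, a known $\kappa>5d$, and $\pi=\frac12$. Let $X_i=\alpha_i$ be unobserved Bernoulli$(\frac12)$ variables, and let $h_{ij}=\alpha_i+\alpha_j+z_{ij}$. Call the pairs $\{2m-1,2m\}$ *households*. Set

$$V_{ij}=\begin{cases}\theta+\alpha_i\alpha_jG_{ij}+\varepsilon_{ij}&\text{if }\{i,j\}\text{ is a household,}\\ U_{ij}&\text{otherwise,}\end{cases} \tag{5}$$

where $\theta\in[-1,1]$. The first line is the reduced form of a reciprocity game, like Leung's Example 2, in which the two directed links share a shock and so move together. Reciprocity operates when both members are sociable. Assumptions 1–3 hold with $r_0=1$.

**Theorem 3.** *Consider model (5).*

*(a) There is an estimator of $\theta$ that is consistent under every mechanism satisfying Assumption 4.*

*(b) Let the data be generated by $\theta_0\in(-1,1]$ and the least equilibrium, which satisfies Assumption 4. There is $c>0$ such that every $\theta\in[\theta_0-c,\theta_0]$, together with some unrestricted selection mechanism, generates exactly the same distribution of observed data for every $n$.*

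*(c) For the data in (b), $[\theta_0-c,\theta_0]\subseteq\Theta_I$.*

Leung asks in his footnote 11 whether a tightening of his computable set, modeled on Beresteanu et al. (2011), equals $\Theta_I$. That tightening contains $\Theta_I$. Whatever the answer, Theorem 3 shows that it can retain parameter values that the data and his assumptions rule out.

### 3.3 The Role of the Assumptions

Neither Assumption 4 nor Assumption 2(c) can be dropped from Corollary 1, even when all payoffs are known.

**Proposition 3.1.** *Take the positions, attributes, $\kappa$ and $h$ of Section 3.2. In each case below, there are two selection mechanisms that generate the same distribution of observed data for every $n$ but are not oracle equivalent.*

*(a) $\mathcal E_{ij}=\mathbf 1\{\exists\,k:G_{ik}=G_{jk}=1\}$, and Assumption 4 is not imposed.*

*(b) $\mathcal E_{ij}=(4-h_{ij})G_{ij}$, which violates Assumption 2(c), and both mechanisms satisfy Assumption 4.*

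The mechanisms in (a) depart from Assumption 4 only by letting a society consult the shocks between its members and outsiders. The exclusion of such pairs from $W_S$ is thus a substantive part of no coordination.

## 4 Conclusion

No coordination restricts the distribution of data in ways that connected subnetwork moments can miss. In the gravity models studied here, it identifies the joint distribution of the local network and a kernel of the unobserved types, and it can point identify a parameter that is otherwise set identified. Our argument uses polynomial distance decay, an exogenous pair-level shifter, and the absence of externalities between distant strangers. We leave open whether an analogous result holds under exponential decay, and how quickly the information can be extracted.

## A Appendix: Additional Results

In this appendix and in Lemma B.1 we maintain Assumptions 1–4. Constants $c,C$ depend only on the positions and $\kappa,\pi,M,r_0$, unless stated otherwise. Define the network of *potential links*

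$$D=\{ij:\varepsilon_{ij}\geqslant\kappa\log\delta_{ij}-M\}.$$

Its links are independent of each other and of the types and shifters. If $e\notin D$, then $U_e<0$ and $V_e(g,W)<0$ for every network $g$. Hence every element of every $\mathcal G_A$ is contained in $D$. By Assumption 3(a), for $t\geqslant1$,

$$|\mathcal B_i(t)|\leqslant Ct^d,\qquad \mathbf P(ij\in D)\leqslant C\delta_{ij}^{-\kappa},\qquad\sum_{j:\,\delta_{ij}\geqslant t}\mathbf P(ij\in D)\leqslant Ct^{d-\kappa}. \tag{6}$$

For $A\subseteq\mathcal N_n$, define a network $G^A$ by applying $\lambda_S(W_S,\nu_S)$ on each component $S$ of the union of the networks in $\mathcal G_A$. Let $G^A$ be empty if $\mathcal G_A$ is empty. Then $G^A$ is a function of $W_A$ and $(\nu_S;S\subseteq A)$.

**Lemma A.1.** *Let $\mathcal A$ be a possibly random partition of $\mathcal N_n$. Suppose $V_e(g,W)<0$ for every $g\subseteq D$ and every pair $e$ whose endpoints lie in different cells. Then $G=\bigcup_{A\in\mathcal A}G^A$ almost surely.*

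**Proof.** No equilibrium has a link between cells, so by Assumption 2(b) its restriction to each cell $A$ lies in $\mathcal G_A$. Conversely, take a union of one element from each $\mathcal G_A$. It is contained in $D$, so it satisfies (1) between cells. It satisfies (1) within cells by Assumption 2(b). Thus $\mathcal G_{\mathcal N_n}=\prod_A\mathcal G_A$, and the isolated societies are the sets $S$ used to define the networks $G^A$. Now apply Assumption 4. ∎

**Lemma A.2.** *The component of any node in $D$ has more than $m$ nodes with probability at most $Ce^{-cm}$.*

**Proof.** Fix $s$, and put two nodes in the same *block* if some chain between them has all steps shorter than $\gamma(s)$. By Assumption 3(b), a block has diameter less than $s$, so it has at most $Cs^d$ nodes. By (6), the expected number of potential links leaving it is at most $Cs^d\gamma(s)^{d-\kappa}=O(s^{-3d})$. Choose $s$ so that this is at most $\frac12$.

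Explore the blocks reachable from the node's block one at a time. At each step, reveal the potential links from the current block to blocks not yet reached. The number $\chi$ of newly reached blocks satisfies $\mathbf E[2^\chi\mid\text{past}]\leqslant e^{1/2}$. If more than $m$ blocks are reachable, the first $m$ steps find at least $m$ new blocks. By Markov's inequality, this has probability at most $(e^{1/2}/2)^m$. ∎

**Lemma A.3.** *For any local statistic, $\mathrm{Var}(\frac1n\sum_i\phi_i)\leqslant C/n$, where $C$ also depends on its radius $L$ and its bound.*

**Proof.** Let $s\geqslant2L$. Except with probability $O(s^{-3d})$, no potential link of length at least $\gamma(s/2)$ has an endpoint in $\mathcal B_i(s)$. On this event, Assumption 3(b) implies that the components of $D$ meeting $\mathcal B_i(L)$ lie inside $\mathcal B_i(s)$. By Lemma A.1, $\phi_i$ then equals a bounded function of $W_{\mathcal B_i(s)}$ and $(\nu_S;S\subseteq\mathcal B_i(s))$.

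For $\delta_{ij}\geqslant4L$, take $s=\delta_{ij}/2$. The two approximations are independent, so $|\mathrm{Cov}(\phi_i,\phi_j)|\leqslant C\delta_{ij}^{-3d}$. This is summable over $j$, uniformly in $i$. ∎

## B Appendix: Proofs of Main Results

**Lemma B.1.** *There are constants $\eta>0$, $C$ and $r_*$ with the following property. Let $F$ be a function of $W_{\mathcal B_i(L)}$ and the links with an endpoint in $\mathcal B_i(L)$, with $|F|\leqslant1$. If $r\geqslant\max\{r_*,4L\}$, node $i$ has anchors at scale $r$, and $y,y'\in\mathcal B_i(L)$, then*

$$\big|\mathbf E[F\,T_r(y,y')]-\mathbf E[F\,K(X_y,X_{y'})]\big|\leqslant Cr^{-\eta}.$$

**Proof.** Take $r_*$ large enough that $r_0<\ell<3r/4$ and $r^{1-\sigma/2}<r/4$. The probes are then long, and $|T_r|\leqslant Cr^{4\kappa}$.

*Step 1: exclusion.* Let $R$ be the set of long links of $D$ that have an endpoint in $H$ and lie in no triangle of $D$. Let $Q=D\setminus R$. By Assumption 2(c),

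$$V_f(g,W)=U_f\quad\text{for all }f\in R,\ g\subseteq D. \tag{7}$$

Let $\mathsf A$ be the event that every probe either belongs to $D$ or has endpoints connected in $Q$. This event depends only on the shocks $\varepsilon$.

Fix shocks for which $\mathsf A$ fails, and let $e$ be a probe that violates it. Condition also on the types, the signals, and all shifters except $z_e$. If $U_f\geqslant0$ for some $f\in R$, then $f\in G$ by (7). Since $f\neq e$, we have $N=0$ for both values of $z_e$. Otherwise, Lemma A.1 applies to the components of $Q$. The endpoints of $e$ lie in different components, so $G$ does not depend on $z_e$. Nor does $F$ use $z_e$ directly, because $e$ has an endpoint outside $\mathcal B_i(L)$.

In both cases $FN$ is constant in $z_e$. Since $\mathbf E[w(z_e)]=0$,

$$\mathbf E[F\,T_r]=\mathbf E[F\,T_r\mathbf 1_{\mathsf A}]. \tag{8}$$

*Step 2: unobserved connections.* For $s=1,2,3$, let $C_s$ be the component of $j_s$ in the network of short links of $D$. Let $\mathsf S$ be the event that each has at most $r^{\sigma/2}$ nodes. By Lemma A.2, $\mathbf P(\mathsf S^c)\leqslant C\exp(-cr^{\sigma/2})$. On $\mathsf S$ we have $C_s\subseteq\mathcal B_{j_s}(r/4)$. The three sets are then disjoint, and the set $C_0$ of all remaining nodes contains $\mathcal B_i(L)$.

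On $\mathsf S$, form a multigraph $\mathcal M$ on $\{0,1,2,3\}$ with one edge for each link of $D$ joining two different sets $C_s$. Every such link is long and has an endpoint in $C_1\cup C_2\cup C_3\subseteq H$. Long links are independent of short links, so (6) and (3) give, for some $\eta>0$,

$$\mathbf P(\mathsf S,\ \mathcal M\text{ has at least five edges})\leqslant\big(Cr^{\sigma/2}\ell^{d-\kappa}\big)^5\leqslant Cr^{-4\kappa-\eta}. \tag{9}$$

We claim that if $\mathsf A$ and $\mathsf S$ hold and $\mathcal M$ has at most four edges, then $\mathcal P\subseteq D$. Exactly two probes leave each $C_s$, $s=0,\dots,3$. There are two cases.

(i) Both belong to $D$.

(ii) One does not, so its endpoints are connected in $Q$. Then some link of $Q$ leaves $C_s$. This link is long and has an endpoint in $H$, so it lies in a triangle of $D$. Two links of that triangle leave $C_s$.

In either case, vertex $s$ has degree at least two in $\mathcal M$. With at most four edges, every degree is exactly two. Moreover, $\mathcal M$ is connected, because the endpoints of every probe are connected in $D$. Hence $\mathcal M$ is a cycle of length four. A triangle of $D$ not contained in a single $C_s$ would create a double edge or a cycle of length three in $\mathcal M$. So case (ii) never occurs, which proves the claim.

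Since $\mathcal P\subseteq D$ implies $\mathsf A$, equations (8) and (9) yield

$$\mathbf E[F\,T_r]=\mathbf E\big[F\,T_r\mathbf 1\{\mathcal P\subseteq D\}\big]+O(r^{-\eta}). \tag{10}$$

*Step 3: the leading term.* Let $\Omega$ be the event that $\mathsf S$ holds and no long link of $D$ other than a probe has an endpoint in $H$. It is independent of the attributes of the probes. By (3), $(1-\sigma)(\kappa-d)>4d$, so

$$\mathbf P(\Omega^c)\leqslant\mathbf P(\mathsf S^c)+Cr^d\ell^{d-\kappa}=O(r^{-3d}).$$

Also $\mathbf P(\mathcal P\subseteq D)\leqslant Cr^{-4\kappa}$. Taking $\eta\leqslant3d$, we may therefore insert $\mathbf 1_\Omega$ on the right of (10).

On $\Omega\cap\{\mathcal P\subseteq D\}$, the edges of $\mathcal M$ are exactly the probes. They therefore lie in no triangle of $D$, and (7) gives $N=\prod_{e\in\mathcal P}\mathbf 1\{U_e<0\}$. When $N=1$, Lemma A.1 applies to $\{C_0,\dots,C_3\}$. Then $F$ equals $F^\circ$, its value at the network $G^{C_0}$.

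The variable $F^\circ\mathbf 1_\Omega$ depends neither on the attributes of the probes nor on the types of the anchors. For a probe $e=uv$, the event $U_e\geqslant0$ implies $e\in D$, and the latter is independent of $z_e$ and the types. Hence

$$\begin{aligned}\mathbf E\big[\delta_e^\kappa w(z_e)\mathbf 1\{e\in D,\,U_e<0\}\mid X\big]&=-\mathbf E\big[\delta_e^\kappa w(z_e)\Lambda(h_e-\kappa\log\delta_e)\mid X\big]\\&=-k(X_u,X_v)+O(r^{-\kappa}).\end{aligned}$$

Integrating first over the four probes and then over the three anchor types gives

$$\mathbf E[F\,T_r]=\mathbf E\big[F^\circ\mathbf 1_\Omega\,K(X_y,X_{y'})\big]+O(r^{-\eta}).$$

Finally, Lemma A.1 shows that $F=F^\circ$ on $\Omega\cap\{\mathcal P\cap D=\varnothing\}$. This event has probability $1-O(r^{-3d})$, and $K$ is bounded. ∎

**Proof of Theorem 1.** We first show that for each $q\in\mathbb N$ there is an observable local statistic $\psi^q$, common to all the structures considered, such that

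$$\limsup_{n\to\infty}\ \sup\Big|\frac1n\sum_{i=1}^n\big(\mathbf E[\psi_i^q]-\mathbf E[\phi_i\,g(K_i)]\big)\Big|\leqslant\frac1q, \tag{11}$$

where the supremum is over structures. The entries of $K_i$ are bounded by $e^{4M}$. By the Weierstrass theorem and linearity, it suffices to treat a monomial $g(K_i)=\prod_{l=1}^pK(X_{y_l},X_{y_l'})$. For nodes $i$ at which the monomial involves a padded entry, set $\psi_i^q=0$.

Let $\phi_i^0=\phi_i$. For $l=1,\dots,p$, let $\phi_i^l=\phi_i^{l-1}T_{r_l}(y_l,y_l')$ if $i$ has anchors at scale $r_l$, and let $\phi_i^l=0$ otherwise. Each $\phi^l$ is an observable local statistic whose radius and bound depend on $r_1,\dots,r_l$ but not on later scales.

Given $r_1,\dots,r_{l-1}$, apply Lemma B.1 to a multiple of

$$F=\phi_i^{l-1}\prod_{m>l}K(X_{y_m},X_{y_m'}).$$

The lemma allows $F$ to depend on unobserved types. Thus we can choose $r_l$ so large that replacing $T_{r_l}(y_l,y_l')$ by $K(X_{y_l},X_{y_l'})$ changes $\mathbf E[F\,T_{r_l}]$ by at most $1/(pq)$. Summing over $l$ shows that $\mathbf E[\phi_i^p]$ is within $1/q$ of $\mathbf E[\phi_i\,g(K_i)]$ for every node with anchors at all $p$ scales. The other nodes number $o(n)$, so (11) holds with $\psi^q=\phi^p$.

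By Lemma A.3, the variance of $\frac1n\sum_i\psi_i^q$ is at most $C_q/n$, uniformly over structures. Take $\hat m_n=\frac1n\sum_i\psi_i^{q_n}$ with $q_n\to\infty$ sufficiently slowly. ∎

**Proof of Corollary 1.** Oracle equivalence implies observational equivalence, by taking $g=1$.

Conversely, consider two observationally equivalent structures. Let $j_1$ be the first anchor of $i$ at scale $r$. The statistic $z_{ij_1}$ shows that the structures have the same $\pi$. By Assumption 2(a), the mean of $G_{ij_1}$ lies between two positive multiples of $r^{-\kappa}$. Letting $r\to\infty$ shows that they have the same $\kappa$. Both satisfy Assumption 2 with the larger of their values of $M$ and $r_0$. Hence (11) applies to both with the same $\psi^q$. Their values of $\frac1n\sum_i\mathbf E[\phi_i\,g(K_i)]$ therefore differ by at most $2/q+o(1)$, for every $q$. ∎

**Proof of Theorem 2.** The map $g\mapsto\{e:V_e(g,W)\geqslant0\}$ is monotone. By Tarski's theorem it has a greatest fixed point $\bar G$, which contains every network that is contained in its own image. The isolated societies are thus the components of $\bar G$.

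Choose any $g_S\in\mathcal G_S$ for each society $S$. Each $g_S$ is contained in its image, so their union $g$ is contained in $\bar G$. For a pair $e$ spanning two societies, $V_e(g,W)\leqslant V_e(\bar G,W)<0$. Within societies, (1) holds by Assumption 2(b). So $g$ is an equilibrium. Conversely, every equilibrium restricts to an element of $\mathcal G_S$ on each society $S$.

Now let $G$ be chosen by the given mechanism. Using independent uniform signals, let $\lambda_S(W_S,\nu_S)$ be a draw from the conditional distribution of $G_S$ given $W_S$ and the event that $S$ is a society. By the previous paragraph, this defines a mechanism satisfying Assumption 4. For each $S$, it preserves the joint distribution of $(G_S,W_S)$ on the event that $S$ is a society. On that event, the node statistic of any $i\in S$ is a function of $(G_S,W_S)$. Summing over $S\ni i$ completes the proof. ∎

**Proof of Theorem 3.** (a) For a household $\{i,j\}$, every mechanism gives

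$$\mathbf E[G_{ij}(1-\alpha_i\alpha_j)]=\tfrac34\Lambda(\theta).$$

The household is $\mathcal B_i(2)$, and by (2), $1-\alpha_i\alpha_j$ is a known continuous function of $K_i$. Theorem 1 therefore gives a consistent estimator of $\Lambda(\theta)$, and hence of $\theta$.

(b) Let $O$ collect all shifters and all non-household links. Its distribution depends neither on $\theta$ nor on selection. In the data, household links are i.i.d. Bernoulli$(\Lambda(\theta_0))$ and independent of $O$. We reproduce this distribution under $\theta$.

Given the other types, consider the likelihood ratio of $O$ for $\alpha_i=1$ against $\alpha_i=0$. A present link contributes a factor of at least one. An absent link $ij$ contributes at least $1-\Lambda(3-\kappa\log\delta_{ij})$. The product of these bounds is bounded away from zero, because $\sum_j\delta_{ij}^{-\kappa}\leqslant C$. Hence there is $p>0$, independent of $i$ and $n$, such that

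$$\mathbf P\big(\alpha_i=1\mid O,(\alpha_j)_{j\ne i}\big)\geqslant p.$$

Let $A_m=\alpha_{2m-1}\alpha_{2m}$. It follows that $A_m=1$ with probability at least $p^2$, given $O$ and all types outside household $m$.

Fix $t\in[0,p^2]$ and independent uniform variables $u_m$. Define recursively

$$p_m=\mathbf P(A_m=1\mid O,B_1,\dots,B_{m-1}),\qquad B_m=A_m\mathbf 1\{u_m\leqslant t/p_m\}.$$

The variables $B_1,\dots,B_{m-1}$ are functions of $O$, types in other households, and $u_1,\dots,u_{m-1}$. So $p_m\geqslant p^2$, and $\mathbf P(B_m=1\mid O,B_1,\dots,B_{m-1})=t$. Thus the $B_m$ are i.i.d. and independent of $O$. The household shocks are independent of both $O$ and the $B_m$.

Let household $m$ link if and only if $\theta+B_m+\varepsilon_{2m-1,2m}\geqslant0$. This is an equilibrium of (5), since $B_m\leqslant A_m$. Household links are then i.i.d. and independent of $O$, with mean $(1-t)\Lambda(\theta)+t\Lambda(\theta+1)$. For every $\theta\leqslant\theta_0$ sufficiently close to $\theta_0$, some $t\in[0,p^2]$ makes this equal to $\Lambda(\theta_0)$.

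(c) The index (5) is nondecreasing in $G$. Apply Theorem 2 to the mechanisms in (b). ∎

**Proof of Proposition 3.1.** In both cases the index is nondecreasing in $G$, and we may define $D$ with $M=4$. As in Lemma A.1, equilibria can be chosen separately on the components of $D$.

Call the triple $J_m=\{4m-3,4m-2,4m-1\}$ *free* if no link of $D$ leaves it and $\mathcal G_{J_m}$ contains both the empty network and the triangle. All triples have the same shape, and the shocks have full support. Together with (6), this shows that $J_m$ is free with probability bounded away from zero, whatever its types and shifters. Let $a_m=\alpha_{4m-3}$, and let $\bar a_m$ be its mean given the shifters within $J_m$ and the event that $J_m$ is free. The corresponding conditional variance is bounded away from zero.

For $t\in\{0,1\}$, mechanism $t$ selects the least equilibrium, except that each free triple independently plays the triangle with probability

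$$\tfrac12+\tfrac t2(a_m-\bar a_m).$$

Condition on all shifters, the set of free triples, and $W_A$, where $A$ is the set of nodes outside the free triples. The network on $A$ is then determined. The free triples are conditionally independent, and $a_m$ has conditional mean $\bar a_m$. So under either mechanism they play the triangle independently with probability $\frac12$. The distribution of observed data does not depend on $t$.

However, raising $t$ from zero to one increases $\mathbf E[a_m\mathbf 1\{G_{J_m}\text{ is a triangle}\}]$ by

$$\tfrac12\,\mathbf E\big[\mathbf 1\{J_m\text{ is free}\}(a_m-\bar a_m)^2\big]\geqslant c>0.$$

By (2), the mechanisms are not oracle equivalent.

In case (b), $D$ is the greatest equilibrium, so the societies are its components. A triple is then free exactly when it is a society whose own attributes support both subnetworks. The least equilibrium is $\{e:U_e\geqslant0\}$, which each society can also compute from its own attributes. Both mechanisms therefore satisfy Assumption 4. ∎
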